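# Second-Order Sum Rate Bounds for Equal-Gain Gaussian Broadcast Channels with Heterogeneous Blocklengths, Exact at Every Error Probability under Common Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-user Gaussian broadcast channel with heterogeneous blocklength constraints and equal channel gains, at interior points of its sum-rate face. There the Sato-type outer bound of Mross, Lin and Jorswieck is tight to first order. For common receiver noise, which is the degraded channel used to derive that bound, we determine the second-order sum rate for every error probability $\epsilon\in(0,1)$. It is given by an optimization over one concave function. For independent noises, we strictly improve the second-order term of the Sato-type bound for every $\epsilon<1/2$, and we give an inner bound whose error probability matches up to a factor $1+O(\epsilon^c)$ with $c>0$. In both cases the optimal back-off as $\epsilon\to0$ is $\sqrt{nV^*}\,Q^{-1}((1+o(1))\epsilon/K)$, with explicit $V^*>V$ and $K\in(1,2]$, in place of $\sqrt{nV}\,Q^{-1}(2\epsilon)$.

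## I. Introduction

Low-latency communication calls for estimates of the rate that is lost at a given blocklength and error probability. The second-order term of this loss is known for point-to-point channels [1], [2] and for some networks, such as the Gaussian multiple access channel with degraded message sets [3]. For the Gaussian broadcast channel, inner bounds were given in [4] and outer bounds in [5], [6]. Tan [7] recently found the second-order region when the users have the same blocklength and distinct signal-to-noise ratios.

Users with different latency requirements decode after different numbers of symbols $n_1>n_2$. This is the Gaussian broadcast channel with heterogeneous blocklength constraints (HB-GBC). Inner bounds for it use early decoding [8] or Marton coding [9]. Mross, Lin and Jorswieck [10, Theorem 1] obtained an outer bound by adapting Sato's cooperative receiver [11]. For equal gains, their sum rate bound is

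$$\log \mathsf M_1+\log \mathsf M_2\le n_1C-\sqrt{n_1V}\,Q^{-1}(2\epsilon)+\tfrac12\log n_1+O(1),\tag{1}$$

where $C$ and $V$ are the point-to-point capacity and dispersion.

If the early user has a strictly larger gain, the bound of [10] is loose already to first order (Section V-B). For equal gains it is tight to first order along a whole face of the capacity region, so its second-order term decides its quality. However, (1) does not depend on $n_2$, because a cooperative receiver is not bound by the early deadline. To our knowledge, no bound on this face has accounted for that deadline.

Our contributions are listed below. They assume equal gains, $n_2/n_1\to p\in(0,1)$, and an interior point of the face.

- We prove an outer bound that retains the early deadline. For the independent noises of [10], its second-order term is strictly better than that of (1) for every $\epsilon<1/2$.
- We construct multi-scale superposition codes. Under common noise they meet the outer bound for every $\epsilon\in(0,1)$. Under independent noises a gap remains at fixed $\epsilon$, of relative size $O(\epsilon^c)$ in the error probability.
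- We evaluate the bounds as $\epsilon\to0$, including the constant factor in the error probability. If the early user has rate $R$ nats per $n_1$-normalized symbol, the sum-rate dispersion is

$$V^*=V\left(1+2\sqrt{p(1-p)\Big(1-\frac{\tanh(C-R/p)}{\tanh C}\Big)}\right).\tag{2}$$

Section II defines the model. Sections III and IV state the outer and inner bounds. Section V treats small error probabilities and unequal gains, and Section VI gives numerical values. The longer proofs are in the Appendix.

## II. Preliminaries and System Model

### A. Notation

Logarithms are natural. Let $\mathsf C(x)=\frac12\log(1+x)$ and $\mathsf V(x)=\frac{x(x+2)}{2(1+x)^2}$. In any dimension, $\varphi_x$ is the density of $\mathcal N(0,(1+x)\mathbf I)$, and $\varphi=\varphi_0$. The standard normal distribution function is $\Phi=1-Q$. We write $x_+=\max(x,0)$ and $\bar x=1-x$. The symbols $o_{\mathbb P}$ and $O_{\mathbb P}$ denote orders in probability.

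### B. System Model

User $k\in\{1,2\}$ observes

$$Y_{k,i}=\sqrt{h_k}\,X_i+Z_{k,i},\qquad i=1,\dots,n_k,$$

where each noise sequence is i.i.d. $\mathcal N(0,1)$. The messages $M_k$ are independent and uniform on $\{1,\dots,\mathsf M_k\}$. Every codeword satisfies $\|x\|^2\le n_1P$. The error probability is $\Pr[\hat M_1\ne M_1\text{ or }\hat M_2\ne M_2]$.

We write $n=n_1$ and $m=n_2$, and assume $m/n\to p\in(0,1)$. Except in Section V-B, the gains are equal and absorbed into $P>0$, so that $h_1=h_2=1$. Put $C=\mathsf C(P)$, $V=\mathsf V(P)$ and $\theta=P/(1+P)$.

We consider two channels with these marginals:

- *Independent noises*, the model of [10].
- *Common noise*, $Z_{2,i}=Z_{1,i}$. The proof in [10] selects the noise correlation $\sqrt{h_1/h_2}$, which gives this channel. It also describes one receiver that decodes two messages at two deadlines.

The rate pairs $(C-R,R)$ with $0\le R\le pC$ form the sum-rate face. We fix $R\in(0,pC)$.

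**Definition 1.** A sequence of codes has *back-off* $s\in\mathbb R$ if

$$\log\mathsf M_2=nR+o(n),\qquad \log\mathsf M_1+\log\mathsf M_2=nC-s\sqrt n+o(\sqrt n).$$

The infimum, over such sequences, of the upper limit of the error probability is denoted by $\epsilon_{\rm ind}(s)$ for independent noises and by $\epsilon_{\rm com}(s)$ for common noise.

Both functions are nonincreasing, since deleting the least reliable messages of user 1 does not increase the error probability.

## III. An Outer Bound without Receiver Cooperation

### A. A Scalar Inequality

Let $Y=X+Z$, where $Z\sim\mathcal N(0,1)$ is independent of $X$. For a smooth function $b$, define

$$\xi=\frac{XZ}{1+P}-\frac\theta2(Z^2-1),\qquad \delta b=b(Y)Z-b'(Y).$$

The variable $\xi$ is the usual fluctuation of the Gaussian information density. Tilting the channel by $\delta b$ amounts, to first order, to an invertible change of the output, and this preserves information. The next lemma bounds the part of $\xi$ that is not of this form.

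**Lemma 1.** *If $\mathbb E X^2<\infty$, then*

$$\inf_{b\in C_c^\infty(\mathbb R)}\mathbb E(\xi-\delta b)^2\le V\,\frac{\tanh I(X;Y)}{\tanh C}.$$

The proof is in Appendix A. It expresses entropy through monotone transport to a Gaussian, as in Rioul [12], and uses a one-dimensional case of Caffarelli's contraction property [13].

### B. The Outer Bound

Let $\mu=\tanh(C-R/p)/\tanh C\in(0,1)$, and split $V$ into

$$\sigma_a^2=p\mu V,\qquad \sigma_b^2=p\bar\mu V,\qquad \sigma_c^2=\bar pV.$$

Let $G_a,G_b,G_c$ be independent centered Gaussian variables with these variances. For $f:\mathbb R\to\mathbb R$, consider the events

$$\mathcal E_1=\{f(G_a)+G_c<0\},\qquad \mathcal E_2=\{s+G_a+G_b-f(G_a)<0\}.$$

Define

$$\Omega(s)=\inf_{f\text{ concave}}\Pr[\mathcal E_1\cup\mathcal E_2]
=1-\sup_{f\text{ concave}}\mathbb E\left[\Phi\Big(\frac{f(G_a)}{\sigma_c}\Big)\Phi\Big(\frac{s+G_a-f(G_a)}{\sigma_b}\Big)\right].\tag{3}$$

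Here $G_c$ is the fluctuation of the last $n-m$ symbols, which falls on user 1. The first $m$ symbols fluctuate by $G_a+G_b$. The part $G_b$ must fall on user 2, while a code can divide $G_a$ between the users according to $f$.

**Theorem 1 (Outer Bound).** *Let $h_1=h_2$, $0<p<1$, $0<R<pC$ and $s\in\mathbb R$. Then*

$$\epsilon_{\rm com}(s)\ge\Omega(s),\qquad \epsilon_{\rm ind}(s)\ge\Omega(s)-\tfrac14\Omega(s)^2 .$$

*The same bounds hold along any subsequence of blocklengths.*

*Proof.* See Appendix B. ∎

For every $f$, the event $\mathcal E_3=\{s+G_a+G_b+G_c<0\}$ satisfies

$$\mathcal E_1\cap\mathcal E_2\subseteq\mathcal E_3\subseteq\mathcal E_1\cup\mathcal E_2,\qquad \Pr[\mathcal E_3]=Q(s/\sqrt V).\tag{4}$$

By (3) and (4), $\Omega$ is Lipschitz and nonincreasing, with limits $1$ and $0$ at $-\infty$ and $+\infty$. Put $\Omega^{-1}(\epsilon)=\min\{s:\Omega(s)\le\epsilon\}$. Applying Theorem 1 after deleting messages of user 1 gives a bound in the form of (1).

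**Corollary 1.** *Under the assumptions of Theorem 1, codes with $\log\mathsf M_2=nR+o(n)$ and error probability at most $\epsilon\in(0,1)$ satisfy*

$$\log\mathsf M_1+\log\mathsf M_2\le nC-\sqrt n\,\Omega^{-1}(\tilde\epsilon)+o(\sqrt n).\tag{5}$$

*Here $\tilde\epsilon=\epsilon$ for common noise, and $\tilde\epsilon=2-2\sqrt{1-\epsilon}$ for independent noises with $\epsilon<3/4$.*

By (4), $\Omega^{-1}(\tilde\epsilon)\ge\sqrt VQ^{-1}(\tilde\epsilon)$. Since $\tilde\epsilon<2\epsilon$, the second-order term of (5) is strictly better than that of (1) for every $\epsilon<1/2$. Theorem 3 shows that the difference between the coefficients is unbounded as $\epsilon\to0$.

## IV. Achievability Scheme

### A. Multi-Scale Superposition Codes

We use $M_2$ as the cloud center of a superposition code. With a single satellite layer, user 2 either decodes the satellite or treats it as noise, which produces only two slopes of $f$. To produce intermediate slopes without adding variance, we cut the first $m$ symbols into intervals and group them at many scales.

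Consider a finite forest whose leaves are at level 1 and whose roots are all at the top level. Each node $\nu$ has a cost $c_\nu$. Given numbers $\zeta_j$ at the leaves, set

$$D_j=(\zeta_j-c_j)_+,\qquad D_\nu=\Big(\sum_{\nu'\text{ child of }\nu}D_{\nu'}-c_\nu\Big)_+,\qquad D^{(\ell)}=\sum_{\nu\text{ at level }\ell}D_\nu .$$

Call a set $\mathcal S$ of nodes of level at most $\ell$ *$\ell$-closed* if it contains the parent of each of its nodes of level below $\ell$. By induction,

$$D^{(\ell)}=\max_{\mathcal S\ \ell\text{-closed}}\Big(\sum_{\text{leaves }j\in\mathcal S}\zeta_j-\sum_{\nu\in\mathcal S}c_\nu\Big).\tag{6}$$

In the code, the leaves are the intervals and each node carries a hash of $M_1$. The quantity (6) is what user 2 gains by decoding the best set of hashes.

**Lemma 2.** *Let $1>\lambda_1>\dots>\lambda_r>0$ and $\sigma,\eta>0$. There are a forest with positive costs above the leaves and levels $\ell_1<\dots<\ell_r$, the last being the top level, with the following property. If the $\zeta_j$ are i.i.d. Gaussian with sum $\zeta\sim\mathcal N(0,\sigma^2)$, then*

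$$\operatorname{Var}\big(D^{(\ell_k)}-\lambda_k\zeta\big)\le\eta\quad(k\le r),\qquad \mathbb ED^{(\ell_k)}-\mathbb ED^{(\ell_r)}\ge1/\eta\quad(k<r).$$

The proof is in Appendix C. Many rare truncations change the slope while adding almost no residual variance, in the spirit of superconcentration [14].

### B. The Inner Bound

**Theorem 2 (Inner Bound).** *Under the assumptions of Theorem 1,*

$$\epsilon_{\rm com}(s)\le\Omega(s),\qquad \epsilon_{\rm ind}(s)\le\Omega(s)+Q(s/\sqrt V).$$

*Hence $\epsilon_{\rm com}(s)=\Omega(s)$ for all $s$. Under common noise, the smallest back-off with limiting error probability at most $\epsilon$ is $\Omega^{-1}(\epsilon)$ for every $\epsilon\in(0,1)$.*

The proof is in Appendix D and has three parts.

- We reduce to functions $f$ that are minima of finitely many affine functions with slopes in $(0,1]$.
- Lemma 2 realizes each slope at one level of a forest. A chain of further hashes lets user 2 choose among these levels. User 2 need not determine the hashes uniquely, as in indirect decoding [15].
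- A small adjustment of the power split, as in [3], [7], sets the additive constant in $f$.

**Remark 1.** The forest is fixed before $n\to\infty$, but it is very large. We make no claim about the performance of these codes at short blocklengths.

## V. Properties of the Second-Order Term

### A. Small Error Probabilities

Let

$$q=\frac{\sigma_b}{\sigma_b+\sigma_c},\qquad K=q^{-q}\,\bar q^{\,-\bar q},\qquad V^*=\sigma_a^2+(\sigma_b+\sigma_c)^2 .$$

This $V^*$ equals (2), and $V<V^*<2V$.

**Theorem 3.** *Under the assumptions of Theorem 1, as $s\to\infty$,*

$$\Omega(s)=(K+o(1))\,Q(s/\sqrt{V^*}),\qquad \epsilon_{\rm ind}(s)=\Omega(s)\big(1+O(\Omega(s)^c)\big)$$

*for every $c<V^*/V-1$. For both channels, the smallest back-off as $\epsilon\to0$ is therefore $\sqrt{V^*}\,Q^{-1}((1+o(1))\epsilon/K)$.*

*Proof.* We use $Q(u+x)=(1+o(1))Q(u)e^{-ux}$ as $u\to\infty$ and $x\to0$. Put $t=s/\sqrt{V^*}$ and take

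$$f(a)=\bar q(a+s)-\bar q\sqrt{V^*}\,\frac{\log(K\bar q)}{t}.$$

Since $\bar q\log(K\bar q)+q\log(Kq)=0$, we get

$$\Pr[\mathcal E_1]+\Pr[\mathcal E_2]=Q\Big(t-\frac{\log(K\bar q)}t\Big)+Q\Big(t-\frac{\log(Kq)}t\Big)=(K+o(1))Q(t).$$

Conversely, let $f$ be arbitrary. Given $G_a=a$, the two events have probabilities $Q(u_1)$ and $Q(u_2)$, where $\bar qu_1+qu_2=u:=(s+a)/(\sigma_b+\sigma_c)$. Let $u\to\infty$. If $|u_1-u_2|\ge u^{-1/2}$, one of the ratios $Q(u_k)/Q(u)$ tends to infinity. Otherwise the weighted arithmetic–geometric mean inequality gives

$$Q(u_1)+Q(u_2)\ge K\,Q(u_1)^{\bar q}Q(u_2)^q=(K+o(1))Q(u).$$

Both estimates are uniform in $f$. The average of $Q(u)$ over $G_a$ is $Q(t)$. For fixed $u_0$, the event $\{u\le u_0\}$ has probability $o(Q(t))$, because $\sigma_a^2<V^*$. By (4), $\Pr[\mathcal E_1\cap\mathcal E_2]$ is also $o(Q(t))$. This proves the first claim.

The second follows from Theorems 1 and 2, since $Q(s/\sqrt V)=\Omega(s)^{V^*/V+o(1)}$. ∎

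### B. Unequal Gains and Other Noise Couplings

The dispersion $V^*$ persists for gains that differ by $O(n^{-1/2})$ and for any coupling of the two noise sequences. Let $h_1=1$ and $|\sqrt{h_2}-1|\sqrt{nP}\le d$. Changing $h_2$ to $1$ moves the mean of user 2's observation by at most $d$. By the Neyman–Pearson lemma, $Q^{-1}$ of that user's error probability changes by at most $d$. Under any coupling, the system error probability lies between the larger individual one and twice that value. By Theorem 3, the smallest back-off is thus $\sqrt{V^*}Q^{-1}(\epsilon)+O(1)$ as $\epsilon\to0$.

For fixed $h_2>h_1$, the first-order term in [10, Theorem 1] is

$$p\,\mathsf C(h_2P)+\bar p\,\mathsf C(h_1P)+\bar p(a_2-a_1)P,\qquad a_k=\frac{h_k}{2(1+h_kP)}.\tag{7}$$

This is strictly above the sum capacity. Indeed, a receiver with gain $h_2$ on the first $m$ symbols and $h_1$ on the rest can simulate both users. So the sum capacity is at most the maximum of $p\,\mathsf C(h_2P')+\bar p\,\mathsf C(h_1P'')$ over $pP'+\bar pP''=P$. Taking tangents at $P$ bounds this by (7) minus $\bar p(a_2-a_1)P''$, strictly unless $P''=P$. We do not treat the second-order term in this case.

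## VI. Numerical Results

Table I evaluates $V^*$ and $K$ for $P=10$. The bound (1) has dispersion ratio $1$ in every row. The last column refers to two consecutive point-to-point codes, the first of length $\lambda n$ and carrying $M_2$ and possibly part of $M_1$. Their dispersion is $V(\sqrt\lambda+\sqrt{1-\lambda})^2$, which we minimize over $R/C\le\lambda\le p$.

**Table I.** Sum-rate dispersions relative to $V$.

| $p$ | $R/(pC)$ | $K$ | $V^*/V$ | Two consecutive codes |
|---|---|---|---|---|
| 0.5 | 1/4 | 1.80 | 1.375 | 1.661 |
| 0.5 | 1/2 | 1.94 | 1.597 | 1.866 |
| 0.5 | 3/4 | 1.99 | 1.807 | 1.968 |
| 0.9 | 1/4 | 2.00 | 1.225 | 1.600 |
| 0.9 | 1/2 | 1.92 | 1.358 | 1.600 |
| 0.9 | 3/4 | 1.83 | 1.484 | 1.600 |

For $p=0.9$, $R=pC/2$ and $\epsilon=2\cdot10^{-6}$, the back-off in (1) is $3.14$. The formula of Theorem 3, with the $o(1)$ term dropped, gives $3.89$.

## VII. Conclusion

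For equal gains, an early deadline costs nothing to first order in the interior of the sum-rate face, but it raises the dispersion from $V$ to $V^*$. Under common noise we determined the second-order sum rate at every error probability. Under independent noises we determined the optimal error probability up to a factor $1+O(\epsilon^c)$. Its exact value at a fixed back-off remains open.

## Appendix

### A. Proof of Lemma 1

For smooth Lipschitz $b$ and a polynomial $H$, Gaussian integration by parts gives, conditionally on $X$,

$$\mathbb E[H(Z)\,\delta b]=\mathbb E[H'(Z)b(Y)],\qquad \mathbb E(\delta b)^2=\mathbb E[b(Y)^2+b'(Y)^2].\tag{8}$$

Let $F$ be the distribution function of $Y$, and let $S=\Phi^{-1}\circ F$. Then $S(Y)\sim\mathcal N(0,1)$. The function $U=\varphi\circ\Phi^{-1}$ is concave, so

$$F'(y)=\mathbb E\,U(\Phi(y-X))\le U(F(y))=\varphi(S(y)).$$

Hence $0<S'=F'/\varphi(S)\le1$. Also $\mathbb E[-\log S'(Y)]=h(Y)-h(Z)=I(X;Y)=:I$.

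Put $\kappa=1/(2\cosh I)\le\frac12$ and $b(y)=y/(1+P)-(2-\theta)\kappa S(y)$. Then

$$\xi-\delta b=-(2-\theta)\big(\tfrac12(Z^2-1)-\kappa\,\delta S\big).$$

The function $u\mapsto2\kappa e^{-u}-\kappa^2e^{-2u}$ is convex on $[0,\infty)$. By (8) and Jensen's inequality applied to $-\log S'(Y)$,

$$\frac{\mathbb E(\xi-\delta b)^2}{(2-\theta)^2}=\tfrac12+\kappa^2-\mathbb E\big[2\kappa S'(Y)-\kappa^2S'(Y)^2\big]
\le\tfrac12+\kappa^2(1+e^{-2I})-2\kappa e^{-I}=\tfrac12\tanh I .$$

We have $(2-\theta)^2/2=V/\tanh C$. Finally, by (8), multiplying $b$ by wider and wider smooth cutoffs approximates $\delta b$ in $L^2$. ∎

### B. Proof of Theorem 1

Feed both decoders from the same output $Y=X+Z$. Let $e(M)$ be the probability, given $M=(M_1,M_2)$, that at least one of them errs. We show that there are sets $\mathcal A_n$ of message pairs with

$$\Pr[M\in\mathcal A_n]\to1,\qquad \liminf_n\min_{\mathcal A_n}e\ge\Omega(s).\tag{9}$$

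This gives the bound for common noise. For independent noises, let $e_1,e_2$ be the individual error probabilities given $M$, and let $t=e_1+e_2\ge e$. The conditional error probability is $t-e_1e_2\ge t-t^2/4$, and $t-t^2/4$ increases on $[0,2]$. So (9) gives the second bound too.

Write $X=(X',X'')$ for the first $m$ and last $n-m$ coordinates, and likewise for $Y$ and $Z$. A Haar-distributed orthogonal matrix $O$ satisfies $\mathbb E\sum_i(Ox')_i^4=3\|x'\|^4/(m+2)$. Rotating the first block at the encoder and undoing the rotation at the decoders leaves $e$ unchanged. We may therefore assume

$$\sum_{i\le m}\mathbb EX_i^4=O(n).\tag{10}$$

*1) Information spectrum bounds.* Let $g(\cdot|M_2)$ be the density of $Y'$ given $M_2$. Given $M$, define

$$\imath(z)=\log\frac{\varphi(z)}{g(X'+z|M_2)},\qquad z\in\mathbb R^m.$$

The function $-\imath$ is the logarithm of a sum of exponentials of affine functions, whose gradients are differences of codewords. Thus $\imath$ is concave and $2\sqrt{nP}$-Lipschitz.

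Let $P'=\lceil\|X'\|^2\rceil/m$ and $P''=\lceil\|X''\|^2\rceil/(n-m)$. Define $G_n^\circ$ and $G_{c,n}$ by

$$\log\frac{\varphi(Z')}{\varphi_{P'}(Y')}=m\mathsf C(P')+\sqrt n\,G^\circ_n,\qquad 
\log\frac{\varphi(Z'')}{\varphi_{P''}(Y'')}=(n-m)\mathsf C(P'')+\sqrt n\,G_{c,n}.$$

Given $M$, both have uniformly bounded second moments. Put

$$T(z)=\frac{\imath(z)+(n-m)\mathsf C(P'')-\log\mathsf M_1}{\sqrt n},\qquad 
d_n=\frac{nC-m\mathsf C(P')-(n-m)\mathsf C(P'')}{\sqrt n}.$$

Concavity of $\mathsf C$ gives $d_n\ge-o(1)$.

Fix $x\ge0$. Summing over disjoint decoding sets, as in [16], shows that each of the following events has probability at most $e^{-n^{1/4}}$:

- user 1 is correct and $\varphi(Z)<\mathsf M_1e^{-n^{1/4}}g(Y'|M_2)\varphi_x(Y'')$;
- user 2 is correct and $g(Y'|M_2)<\mathsf M_2e^{-n^{1/4}}\varphi_x(Y')$.

Take a union bound over the $O(n)$ values of $P'$ and $P''$. Outside an event of vanishing probability, correct decoding by both users implies

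$$T(Z')+G_{c,n}\ge-o(1),\qquad s-d_n+G_n^\circ-T(Z')\ge-o(1).\tag{11}$$

*2) Bounded test functions.* In this step, $X\sim\pi$ is the scalar input of Lemma 1, $I(\pi)$ is its mutual information, and $c_0=V/\tanh C$. Let

$$\alpha_b(y)=\frac{yb(y)}{1+P}-b'(y),\qquad \beta_b(y)=b(y)^2+b'(y)^2 .$$

Since $\partial\xi/\partial Z=Y/(1+P)-Z$, (8) gives $\mathbb E[\xi\,\delta b]=\mathbb E\alpha_b(Y)$ and $\mathbb E(\delta b)^2=\mathbb E\beta_b(Y)$.

For an integer $k\ge1$, the set $\mathcal P_k=\{\pi:\mathbb EX^4\le k^2\}$ is weakly compact. On it, $\mathbb E(\xi-\delta b)^2$ is continuous for each $b\in C_c^\infty$, and $I(\pi)$ is lower semicontinuous. By Lemma 1, there are finitely many nonzero $b\in C_c^\infty$ such that each $\pi\in\mathcal P_k$ satisfies $\mathbb E(\xi-\delta b)^2<c_0\tanh I(\pi)+1/k$ for one of them.

Take the first such $b$ and multiply it by the projection coefficient $\mathbb E\alpha_b/\mathbb E\beta_b$. This coefficient is continuous, hence bounded, on $\mathcal P_k$. Call the result $b_\pi$, and set $b_\pi=0$ outside $\mathcal P_k$. Then

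$$w(\pi):=\mathbb E\alpha_{b_\pi}(Y)=\mathbb E\beta_{b_\pi}(Y)\ge\frac{\mathbb EX^2}{(1+P)^2}+\frac{\theta^2}2-c_0\tanh I(\pi)-\frac{1+2\mathbb EX^4}k.\tag{12}$$

Outside $\mathcal P_k$ this holds because $1+\mathbb EX^2\le2\mathbb EX^4/k$. We let $k\to\infty$ with $n$ so slowly that $|b_\pi|$, $|b_\pi'|$ and $|yb_\pi|$ are at most $\log n$.

*3) A martingale.* Let $\nu=(\log n)^{-1/2}$, let $N\in\mathbb R^m$ be an independent standard Gaussian vector, and put

$$\tilde X=X'+\sqrt\nu N,\qquad \tilde Y=\tilde X+Z'.$$

Let $\mathcal G_i=\sigma(M_2,\tilde Y^i)$ and $\mathcal F_i=\sigma(M,N,Z^i)$. Let $\pi_i$ be the law of $\tilde X_i$ given $\mathcal G_{i-1}$. Then $\tilde Y_i$ has conditional density $\pi_i*\varphi$.

Suppose the random functions $\psi_i$ are $\mathcal G_{i-1}$-measurable and $\sum_i\mathbb E\psi_i(\tilde Y_i)^2=o(n^2)$. Orthogonality of martingale differences in each filtration gives

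$$\sum_i\psi_i(\tilde Y_i)=\sum_i\mathbb E[\psi_i(\tilde Y_i)|\mathcal G_{i-1}]+o_{\mathbb P}(n)=\sum_i\mathbb E[\psi_i(\tilde Y_i)|\mathcal F_{i-1}]+o_{\mathbb P}(n).\tag{13}$$

By (10), this applies to $\psi_i(y)=y^2$. It also applies to $\psi_i=-\log(\pi_i*\varphi)$, since $0\le\psi_i(y)-\frac12\log2\pi\le y^2+\int x^2d\pi_i$. We obtain

$$\sum_i\int x^2d\pi_i=\|X'\|^2+o_{\mathbb P}(n),\qquad \sum_iI(\pi_i)=\tilde\imath+o_{\mathbb P}(n),$$

where $\tilde\imath$ is the information density of $M_1$ and $\tilde Y$ given $M_2$.

The variable $e^{\tilde\imath-\imath(Z')}$ is the ratio of the posterior probabilities of $M_1$ given $(M_2,\tilde Y)$ and given $(M_2,Y',\tilde Y)$. It has mean one, so $\tilde\imath\le\imath(Z')+o_{\mathbb P}(n)$. Now (10), (12) and the concavity of $\tanh$ on $[0,\infty)$ give

$$\frac1n\sum_iw(\pi_i)\ge\frac{\|X'\|^2}{n(1+P)^2}+\frac mn\Big(\frac{\theta^2}2-c_0\tanh\frac{\imath(Z')}m\Big)-o_{\mathbb P}(1).\tag{14}$$

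Set $b_i=b_{\pi_i}$ while $\sum_{l\le i}w(\pi_l)\le n\sigma_b^2$, and $b_i=0$ afterwards. Define

$$\mathbf b=(b_i(\tilde Y_i))_{i\le m},\qquad G_{b,n}=\frac1{\sqrt n}\sum_i\big(b_i(\tilde Y_i)Z_i-b_i'(\tilde Y_i)\big).$$

The summands of $G_{b,n}$ are martingale differences for $(\mathcal F_i)$. By (8), (12) and (13), the sum of their conditional variances, $\frac1n\sum_i\alpha_{b_i}(\tilde Y_i)$ and $\frac1n\sum_i\beta_{b_i}(\tilde Y_i)$ all equal

$$\min\Big\{\sigma_b^2,\ \frac1n\sum_iw(\pi_i)\Big\}+o_{\mathbb P}(1).\tag{15}$$

*4) Invariance of the information density.* Fix $t\in\mathbb R$. Given $(M_2,N)$, the map $Y'\mapsto Y'-t\mathbf b/\sqrt n$ is triangular. For large $n$, its $i$th component is a smooth increasing bijection in the $i$th variable. Let $\Delta=\prod_i(1-tb_i'(\tilde Y_i)/\sqrt n)$ and

$$\Lambda=\frac{\varphi(Z'-t\mathbf b/\sqrt n)}{\varphi(Z')}\Delta,\qquad \hat\Lambda=\frac{g(Y'-t\mathbf b/\sqrt n\,|M_2)}{g(Y'|M_2)}\Delta=\mathbb E[\Lambda|M_2,N,Y'].$$

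Changing variables one coordinate at a time gives, for bounded measurable $F$,

$$\mathbb E[F(Z'-t\mathbf b/\sqrt n)\Lambda\,|M]=\mathbb E[F(Z')|M].\tag{16}$$

A Taylor expansion gives

$$\log\Lambda=tG_{b,n}-\frac{t^2}{2n}\sum_i\beta_{b_i}(\tilde Y_i)+o(1).\tag{17}$$

We have $\imath(Z'-t\mathbf b/\sqrt n)-\imath(Z')=\log(\Lambda/\hat\Lambda)$. Both $\hat\Lambda$ and $\Lambda/\hat\Lambda$ have mean one, and $\mathbb E|\log\Lambda|=O(\log^2n)$. By Markov's inequality,

$$\Pr\big[|\imath(Z'-t\mathbf b/\sqrt n)-\imath(Z')|>2n^{1/4}\big]=O(n^{-1/5}).\tag{18}$$

We also need this invariance along the line

$$z_u=z+\frac u{\sqrt n}\Big(\frac{X'}{1+P}-\frac\theta2z\Big),\qquad u\in\mathbb R.$$

Since $\mathbf b$ is a function of $(M_2,\tilde Y)$, the event in (18) is a condition on $(M,Z',\tilde Y)$. For fixed $u$, the chain rule bounds the relative entropy of the law of $(M,Z'_u,\tilde Y)$ with respect to that of $(M,Z',\tilde Y)$ by

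$$O(1)+\frac{\mathbb E\|Z_u'-Z'\|^2}{2\nu}=O(\sqrt{\log n}).$$

By data processing, the same event with $Z'_u$ in place of $Z'$ has probability $O(\sqrt{\log n}/\log n)$. The vectors $(Z'-t\mathbf b/\sqrt n)_u$ and $Z'_u-t\mathbf b/\sqrt n$ differ by $o(1)$ in norm, and $T$ is $2\sqrt P$-Lipschitz. Hence

$$T\big((Z'-t\mathbf b/\sqrt n)_u\big)=T(Z'_u)+o_{\mathbb P}(1).\tag{19}$$

*5) Passage to the limit.* The implication (11), the estimates (14) and (15), and (19) for rational $t,u$ are countably many statements in probability. By Markov's inequality and a diagonal argument, there are sets $\mathcal A_n$ of probability tending to one such that all of them hold conditionally along every sequence of message pairs from $\mathcal A_n$. Fix such a sequence and condition on it. For (9), it suffices to find, in every subsequence, a further subsequence with $\liminf e\ge\Omega(s)$.

As in [5], the Gaussian Poincaré inequality gives $\operatorname{Var}T(Z')\le4P$. If $d_n$ or $|\mathbb ET(Z')|$ is unbounded, then (11) gives $e\to1$ along a subsequence. So assume that both are bounded. Strict concavity of $\mathsf C$ then gives $P',P''\to P$, and $\imath(Z')/m\to C-R/p$ in probability.

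The right side of (14) therefore tends to $\sigma_b^2$, and so does (15). The fourth moments of the increments of $G_{b,n}$ sum to $O(n^{-1}\log^4n)$. By the martingale central limit theorem [17, Corollary 3.1], $G_{b,n}$ converges in law to $\mathcal N(0,\sigma_b^2)$.

Define

$$G_n(z)=\frac1{\sqrt n}\Big(\frac{\langle X',z\rangle}{1+P}-\frac\theta2(\|z\|^2-m)\Big),\qquad J_n(u)=T(Z'_u).$$

Then $G_n^\circ=G_n(Z')+o_{\mathbb P}(1)$. The random functions $J_n$ are concave, and their values at $0$ and their Lipschitz constants are $O_{\mathbb P}(1)$. So they are tight for locally uniform convergence. Along a subsequence,

$$(J_n,G_n(Z'),G_{b,n},G_{c,n})\to(J,G,G_b,G_c)\quad\text{in law}.$$

Here $J$ is concave, $G\sim\mathcal N(0,pV)$, and $G_c\sim\mathcal N(0,\sigma_c^2)$ is independent of $(J,G,G_b)$.

We derive two identities for the limit. First,

$$\Big\langle\mathbf b,\frac{\tilde X}{1+P}-\theta Z'\Big\rangle=\sum_i\alpha_{b_i}(\tilde Y_i)-\sqrt n\,G_{b,n}=n\sigma_b^2+o_{\mathbb P}(n).$$

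Since $\|\mathbf b\|^2=O_{\mathbb P}(n)$ and $\nu\to0$, we may replace $\tilde X$ by $X'$. Thus $G_n(Z'-t\mathbf b/\sqrt n)=G_n(Z')-t\sigma_b^2+o_{\mathbb P}(1)$. By (17), the mean-one variables $\Lambda$ converge in law to a mean-one limit, so they are uniformly integrable. Let $F$ be a bounded continuous function of $G$ and of the values of $J$ at finitely many rational points. For rational $t$, (16) and (19) give

$$\mathbb E\big[F(J,G-t\sigma_b^2)\,e^{tG_b-t^2\sigma_b^2/2}\big]=\mathbb EF(J,G).\tag{20}$$

Second, the density of the Gaussian vector $Z'_t$ relative to that of $Z'$, evaluated at $Z'$, is $\exp(tG_n(Z')-t^2pV/2+o_{\mathbb P}(1))$. Also $G_n(Z'_t)=G_n(Z')+tpV+o_{\mathbb P}(1)$ and $\|(Z'_t)_u-Z'_{t+u}\|=o_{\mathbb P}(1)$. The same limiting argument gives, for real $t$,

$$\mathbb EF\big(J(\cdot+t),G+tpV\big)=\mathbb E\big[F(J,G)\,e^{tG-t^2pV/2}\big].\tag{21}$$

*6) Identification of the limit.* Put $G_a=G-G_b$ and take $F=F_0(J)e^{\mathrm i\omega G}$. Identity (20) extends analytically to complex $t$. At $t=\mathrm i(\omega'-\omega)$ it reads

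$$\mathbb E\big[F_0(J)e^{\mathrm i\omega G_a+\mathrm i\omega'G_b}\big]=e^{-\omega'^2\sigma_b^2/2}\cdot e^{\omega^2\sigma_b^2/2}\,\mathbb E\big[F_0(J)e^{\mathrm i\omega G}\big].$$

Hence $G_b$ is independent of $(J,G_a)$, and $G_a\sim\mathcal N(0,\sigma_a^2)$.

Use the same $F$ in (21). On each side $G_b$ contributes the factor $e^{\mathrm i\omega t\sigma_b^2-\omega^2\sigma_b^2/2}$, which cancels. So the law of $(J(\cdot+t),G_a+t\sigma_a^2)$ is that of $(J,G_a)$ reweighted by $e^{tG_a-t^2\sigma_a^2/2}$. The random concave function

$$f(a)=J\big((a-G_a)/\sigma_a^2\big)$$

is unchanged by this shift. Therefore, for all $t$ and all bounded measurable $F_1$,

$$\mathbb EF_1(f)=\mathbb E\big[F_1(f)e^{tG_a-t^2\sigma_a^2/2}\big].$$

By uniqueness of Laplace transforms, $f$ is independent of $G_a$. Thus $f,G_a,G_b,G_c$ are independent, and $J(0)=f(G_a)$. Finally, (11) gives

$$\limsup(1-e)\le\Pr\big[f(G_a)+G_c\ge0,\ s+G_a+G_b-f(G_a)\ge0\big]\le1-\Omega(s),$$

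where the last step conditions on $f$. This proves (9). ∎

### C. Proof of Lemma 2

We start with leaf variables of unit variance and rescale at the end. Fix $\tau>0$, let $Z\sim\mathcal N(0,1)$, and put $\psi(\tau)=\operatorname{Var}(Z+\tau)_+$. We have $(Z+\tau)_+=Z+\tau+(-\tau-Z)_+$. The last term has covariance $-Q(\tau)$ with $Z$ and second moment at most $2Q(\tau)/\tau^2$. Hence

$$\psi(\tau)=1-(2+o(1))Q(\tau)\qquad(\tau\to\infty).\tag{22}$$

For a tree of height $\ell$ with $N_\ell$ leaves, root value $D$ and leaf sum $\zeta$, let

$$a_\ell=\operatorname{Cov}(D,\zeta)/N_\ell,\qquad v_\ell=\operatorname{Var}(D)/N_\ell .$$

A single leaf with cost $-\tau$ has $a_1=\Phi(\tau)$ and $v_1=\psi(\tau)$.

Join $L$ copies of the tree of height $\ell$ under a new root with cost $L\,\mathbb ED-\tau\sqrt{L\operatorname{Var}D}$. Since $D$ is nonnegative and nonconstant, this cost is positive for large $L$. The new root value is $\sqrt{L\operatorname{Var}D}\,(Z_L+\tau)_+$, where $Z_L$ is the standardized sum of the $L$ old root values.

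As $L\to\infty$, $Z_L$ and the standardized leaf sum converge to a Gaussian pair with correlation $a_\ell/\sqrt{v_\ell}$, and their squares are uniformly integrable. Therefore

$$a_{\ell+1}\to\Phi(\tau)a_\ell,\qquad v_{\ell+1}\to\psi(\tau)v_\ell .$$

By choosing the branching numbers successively, we can make $(a_\ell,v_\ell)$ arbitrarily close to $(\Phi(\tau)^\ell,\psi(\tau)^\ell)$ at any finite number of levels.

Set $\ell_k=\lceil\log\lambda_k/\log\Phi(\tau)\rceil$. These levels are distinct for large $\tau$. By (22), $\Phi(\tau)^{\ell_k}\to\lambda_k$ and $\psi(\tau)^{\ell_k}\to\lambda_k^2$ as $\tau\to\infty$.

Take $L'$ disjoint copies of the tree of height $\ell_r$. Scale all variables and costs so that the total leaf sum has variance $\sigma^2$. Then

$$\operatorname{Var}(D^{(\ell_k)}-\lambda_k\zeta)=\sigma^2(v_{\ell_k}-2\lambda_ka_{\ell_k}+\lambda_k^2).$$

This does not depend on $L'$ and can be made at most $\eta$. Positive costs make $\mathbb ED^{(\ell)}$ strictly decreasing in $\ell$, and after scaling the differences are proportional to $\sqrt{L'}$. A large $L'$ completes the proof. ∎

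### D. Proof of Theorem 2

*1) Reduction of $f$.* The function $y\mapsto\Phi(y/\sigma_c)\Phi((s+a-y)/\sigma_b)$ is strictly log-concave. Its maximizer $y^*(a)$ solves

$$\frac1{\sigma_c}\frac\varphi\Phi\Big(\frac y{\sigma_c}\Big)=\frac1{\sigma_b}\frac\varphi\Phi\Big(\frac{s+a-y}{\sigma_b}\Big).$$

Since $\varphi/\Phi$ is a decreasing bijection onto $(0,\infty)$, both $y^*(a)$ and $a-y^*(a)$ are increasing bijections of $\mathbb R$. Moving $f$ pointwise towards $y^*$ cannot decrease the expectation in (3).

Suppose the concave function $f$ is not nondecreasing. Let $a_0$ be the smallest point such that $f$ is nonincreasing and $f\le y^*$ on $[a_0,\infty)$. Either $a_0$ maximizes $f$, or $f(a_0)=y^*(a_0)$. Replace $f$ by $\min\{f,f(a_0)\}$ to the left of $a_0$ and by $f(a_0)$ to the right. In both cases the new function is concave and nondecreasing, and it lies between $f$ and $y^*$.

The same operation on $f(-a)+a$, with target $y^*(-a)+a$, removes slopes above $1$ and creates no negative slopes. So we may assume that all slopes lie in $[0,1]$. By pointwise approximation and dominated convergence, it suffices to treat

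$$f(a)=\min_{k\le r}(\kappa_ka+d_k),\qquad0<\kappa_1<\dots<\kappa_r\le1.$$

*2) Parameters.* Define $\rho\in(0,P)$ by $\mathsf C(\rho)=C-R/p$. Put $\gamma=\rho/(1+\rho)$ and $\kappa_0=(2-\theta)/(2-\gamma)\in(0,1)$. Apply Lemma 2 with $\lambda_k=1-\kappa_0\kappa_k$, $\sigma^2=p\mathsf V(\rho)$ and a small $\eta$. Set

$$L_0=\mathbb ED^{(\ell_r)}+d_r,\qquad c^{(k)}=\mathbb ED^{(\ell_k)}+d_k-L_0 .$$

Then $c^{(r)}=0$, and $c^{(k)}\ge0$ for small $\eta$. Given message sizes with back-off $s$, define $\rho_n$ by

$$m\mathsf C(\rho_n)+(n-m)C-\log\mathsf M_1=L_0\sqrt n.\tag{23}$$

Then $\rho_n\to\rho$. Split the first $m$ symbols into one interval per leaf $j$, with lengths $m_j$ differing by at most one.

*3) Codebook generation.* A hash is a uniformly random function into a finite set, and all hashes are independent. Put $W^{(0)}=M_1$. For $k=1,\dots,r$, let $W^{(k)}$ be a hash of $W^{(k-1)}$ with $\lceil e^{c^{(k)}\sqrt n}\rceil$ values. In particular, $W^{(r)}$ is constant.

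With $\ell_0=0$, each node $\nu$ at a level in $(\ell_{k-1},\ell_k]$ receives a label $W_\nu$ that is a hash of $W^{(k-1)}$. The label has $\lceil e^{c_\nu\sqrt n}\rceil$ values for an inner node and $\lceil e^{m_j\mathsf C(\rho_n)+c_j\sqrt n}\rceil$ values for a leaf $j$.

Draw the following vectors, independently apart from the stated conditioning.

- For each value of $M_2$ and each leaf $j$, draw $u_j\sim\mathcal N(0,(P-\rho_n)\mathbf I_{m_j})$, conditioned on $\|u_j\|^2-m_j(P-\rho_n)\in[-1,0]$.
- For each such $u_j$ and each assignment of labels on the path from $j$ to its root, draw $v_j\sim\mathcal N(0,\rho_n\mathbf I_{m_j})$, conditioned on $\|v_j\|^2-m_j\rho_n\in[-1,0]$ and $\langle u_j,v_j\rangle\in[-1,0]$.
- For each message pair, draw $x''\sim\mathcal N(0,P\mathbf I_{n-m})$, conditioned on $\|x''\|^2-(n-m)P\in[-1,0]$.

The encoder sends $u_j+v_j$ in interval $j$, followed by $x''$. The power constraint holds. Each conditioning event has probability $n^{-O(1)}$, so each density is at most $n^{O(1)}$ times the unconditioned Gaussian density.

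*4) Decoding.* For a candidate codeword and a received vector, let

$$\imath_j^u=\log\frac{\varphi_{\rho_n}(y_j-u_j)}{\varphi_P(y_j)},\qquad 
\imath_j^v=\log\frac{\varphi(y_j-u_j-v_j)}{\varphi_{\rho_n}(y_j-u_j)},\qquad 
\imath''=\log\frac{\varphi(y''-x'')}{\varphi_P(y'')},$$

and put $\imath'=\sum_j(\imath_j^u+\imath_j^v)$. Sums over $j$ run over leaves.

A *pattern* is a pair $(k,\mathcal S)$ with $1\le k\le r$ and $\mathcal S$ an $\ell_k$-closed set. Let $\mathsf W(k,\mathcal S)$ be the product of the alphabet sizes of $W^{(k)}$ and of the $W_\nu$ with $\nu\in\mathcal S$. The value of $W^{(k)}$ determines all labels above level $\ell_k$. Together with $M_2$ and the labels on $\mathcal S$, it therefore determines $v_j$ for every leaf $j\in\mathcal S$. Put

$$\Gamma=\min_{(k,\mathcal S)}\Big(\sum_{j\notin\mathcal S}\imath_j^v+\log\mathsf W(k,\mathcal S)\Big).$$

User 2 outputs the unique value of $M_2$ for which some pattern and some values of its labels satisfy

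$$\sum_j\imath_j^u+\sum_{j\in\mathcal S}\imath_j^v>\log\mathsf M_2+\log\mathsf W(k,\mathcal S)+n^{1/4}.\tag{24}$$

User 1 looks for the unique message pair that satisfies

$$\Gamma+\imath''>\log\mathsf M_1+n^{1/4}\quad\text{and}\quad\imath'+\imath''>\log(\mathsf M_1\mathsf M_2)+n^{1/4}.\tag{25}$$

*5) Wrong candidates.* The vectors belonging to a wrong value of $M_2$ are independent of the output. The exponentials of the left side of (24) and of $\imath'+\imath''$ then have mean at most $n^{O(1)}$. By Markov's inequality and a union bound, either user accepts a wrong value of $M_2$ with probability at most $n^{O(1)}e^{-n^{1/4}}$.

Now consider a candidate with the correct $M_2$ and a wrong $M_1$. Let $k$ be the first index at which its $W^{(k)}$ agrees with the transmitted one. Let $\mathcal S$ consist of the nodes $\nu$ of level at most $\ell_k$ whose labels agree on the whole path from $\nu$ to level $\ell_k$.

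The labels counted by $\mathsf W(k,\mathcal S)$ are independent hashes of $W^{(0)},\dots,W^{(k-1)}$, and these differ for the two messages. So a given pattern occurs with probability at most $1/\mathsf W(k,\mathcal S)$.

Given the hashes and the $u_j$, the candidate's $x''$ and its $v_j$ with $j\notin\mathcal S$ are independent of the output. It thus passes the first test in (25) with probability at most $n^{O(1)}e^{-n^{1/4}}\mathsf W(k,\mathcal S)/\mathsf M_1$. The sum over candidates and the finitely many patterns tends to zero.

*6) The transmitted codeword.* For the transmitted vectors,

$$\imath_j^v=m_j\mathsf C(\rho_n)+\frac{\langle v_j,Z_j\rangle}{1+\rho_n}-\frac{\rho_n(\|Z_j\|^2-m_j)}{2(1+\rho_n)}+O(1),$$

where $Z_j$ is the noise in interval $j$. The same expansion, with power $P$, holds for $\imath_j^u+\imath_j^v$ and for $\imath''$. By the central limit theorem, jointly in law,

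$$\frac{\imath_j^v-m_j\mathsf C(\rho_n)}{\sqrt n}\to\zeta_j,\qquad \frac{\imath'-mC}{\sqrt n}\to G,\qquad \frac{\imath''-(n-m)C}{\sqrt n}\to G_c .$$

The limit is Gaussian, the $\zeta_j$ are i.i.d., and $G_c$ is independent of the rest. With $\zeta=\sum_j\zeta_j$,

$$\operatorname{Var}\zeta=\frac{p\gamma(2-\gamma)}2,\qquad \operatorname{Cov}(G,\zeta)=\frac{p\gamma(2-\theta)}2,\qquad \operatorname{Var}G=pV.$$

Hence $G_a:=\kappa_0\zeta$ and $G_b:=G-G_a$ are independent. Since $\gamma/(2-\gamma)=\tanh\mathsf C(\rho)$, their variances are $\sigma_a^2$ and $\sigma_b^2$.

By (6) and (23), $(\Gamma+(n-m)C-\log\mathsf M_1)/\sqrt n$ converges, jointly with these variables, to

$$J=L_0+\zeta-\max_k\big(D^{(\ell_k)}-c^{(k)}\big).$$

Lemma 2 and the choice of $c^{(k)}$ give $\mathbb E(J-f(G_a))^2\le r\eta$.

The transmitted $M_2$ passes (24) whenever $\imath'-\Gamma>\log\mathsf M_2+n^{1/4}$. After division by $\sqrt n$, the margins in this test and in the two tests of (25) converge to

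$$s+G-J,\qquad J+G_c,\qquad s+G+G_c .$$

Letting $n\to\infty$ and then $\eta\to0$, the three failure events become $\mathcal E_2$, $\mathcal E_1$ and $\mathcal E_3$.

By (4), the limiting error probability under common noise is at most $\Pr[\mathcal E_1\cup\mathcal E_2]$. Under independent noises it is at most

$$\Pr[\mathcal E_1\cup\mathcal E_3]+\Pr[\mathcal E_2]\le\Pr[\mathcal E_1\cup\mathcal E_2]+\Pr[\mathcal E_3].$$

Some code in the ensemble performs at least as well as the average. Taking the infimum over $f$ and a diagonal sequence of codes completes the proof. ∎
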